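\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\E}{E}
\newcommand{\e}{\epsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\tr}{\mathbb S}

\title{Relative Deviation Bounds for Unbounded Losses:\\
The Limits of Sample Selection and Weighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far relative deviation bounds for unbounded losses can be improved when the $m$ sample points and their weights may be chosen freely. For losses whose level sets obey Sauer's bound with parameter $d\ge2$, we find the optimal deviation relative to the moment of order $\alpha>1$, up to constants independent of $m$, $d$ and $\alpha$. In the worst case, no weighted sample improves on the order of a random sample when $\alpha<2$. When $\alpha>2$, the best one gains exactly a factor $m^{(1/2-1/\alpha)/d}$. For an individual family of level sets, an exponent independent of $\alpha$ is achievable if and only if a star number is finite. Finite pseudo-dimension alone yields no bound.
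\end{abstract}

\section{Introduction}

Uniform guarantees for unbounded losses usually compare the error made on a hypothesis with the size of its own loss. Building on \citet{V}, \citet{CGM} proved that an i.i.d.\ sample of size $m$ satisfies, with high probability and for all hypotheses $h$,
\begin{equation}\label{eq:cgm}
\cL(h)-\widehat\cL(h)\le\e\,\cL_\alpha(h)^{1/\alpha}
\qquad\text{and}\qquad
\widehat\cL(h)-\cL(h)\le\e\,\widehat\cL_\alpha(h)^{1/\alpha}.
\end{equation}
Here $\cL$ is the expected loss, $\cL_\alpha$ is the moment of order $\alpha$, and hats denote sample averages. The value of $\e$ depends on the growth function of the level sets of the losses. If that function is at most $(em/d)^d$, then for fixed $d$ and $\alpha$ their $\e$ is of order $m^{-(1-1/\alpha)}(\log m)^{3/2-1/\alpha}$ when $\alpha\le2$, and $\sqrt{(\log m)/m}$ when $\alpha>2$.

A main motivation for these bounds is importance weighting. In that setting, as in stratified sampling or the subsampling of a large data set, one may have some control over the points and their weights. Lower bounds for i.i.d.\ samples do not say what this control can achieve. We therefore ask for the least $\e$ such that \emph{some} weighted sample of size $m$ satisfies \eqref{eq:cgm}. The sample may depend on the distribution and on the class of losses in any way.

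We show that, for $d\ge2$ and $m/d$ larger than a constant, the worst-case answer is within universal constant factors of
\begin{equation}\label{eq:rate}
\mathcal E_\alpha(m,d)=
\begin{cases}
\Big(\dfrac dm\log\dfrac md\Big)^{1-1/\alpha} & \text{if }1<\alpha\le2,\\[3mm]
m^{-\beta/d}\sqrt{\dfrac dm\min\Big\{\dfrac1\beta,\,\log\dfrac md\Big\}} & \text{if }\alpha>2,\text{ with }\beta=\dfrac12-\dfrac1\alpha .
\end{cases}
\end{equation}
The lower bound holds for each of the two inequalities in \eqref{eq:cgm} separately, and a single sample attains the upper bound for all $\alpha$. Thus, for fixed $d$ and $\alpha\le2$, the bounds of \citet{CGM} can be improved by a factor $\sqrt{\log m}$ and by no more, however the sample is produced. A power of $m$ can be gained precisely when $\alpha>2$.

Two further results concern the form and the hypotheses of \eqref{eq:cgm}. The first is a dichotomy. If the level sets have a finite star number, a weighted sample achieves the rate $m^{-1/2-1/(2d)}$ for every $\alpha>1$, and the true moment can replace the empirical one in the second inequality. Otherwise no sample beats $m^{-(1-1/\alpha)}$, and the replacement is impossible. The second is an example of pseudo-dimension one for which \eqref{eq:cgm} fails for every sample and every $\e<1/4$. It shows that the final corollary of \citet{CGM} needs an additional hypothesis.

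Earlier work on relative deviations in learning theory treats random samples \citep{LLS,CMS,P}, as do the bounds of \citet{B} for functions whose level sets form a VC class. Chosen samples have been studied for families of sets. \citet{KPW} used random set systems to show that $\e$-nets may need of order $(d/\e)\log(1/\e)$ points. For fixed $d$ and $\alpha\le2$, this already gives our lower bound for the first inequality in \eqref{eq:cgm}, and our construction extends theirs. For additive error and fixed $d$, the optimal rate is $m^{-1/2-1/(2d)}$ \citep{A,MWW,M95}, which is the limit of \eqref{eq:rate} as $\alpha\to\infty$. Errors that depend on the size of the set were studied by \citet{BCM}, \citet{HS} and \citet{Ez}. To our knowledge, the rate for $2<\alpha<\infty$, the sharp upper bound for unbounded losses at $\alpha=2$, and the dichotomy are new.

Our upper bound combines chaining with partial coloring, as in \citet{M95}, and iterates by reweighting, as in \citet{RR}. Bounding each level set and then integrating would lose a factor $\sqrt{\log(m/d)}$ at $\alpha=2$. We avoid this loss with a packing bound for whole chains of level sets, which starts from Chazelle's proof \citep[see][Section 5.3]{M99} of the packing lemma of \citet{H}. The dichotomy uses the star number of \citet{HY} and their link between it and the measure of a union of small sets. Allocating points according to such unions is close in spirit to \citet{LS} and \citet{KZ}.

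Section~\ref{sec:prelim} fixes notation and lists the results we quote. Section~\ref{sec:rel} gives matching lower and upper bounds for functions with values in $[0,1]$. Section~\ref{sec:unb} derives \eqref{eq:rate}, first for $\alpha\le2$ and then for $\alpha>2$, and ends with the dichotomy and the example.

\section{Preliminaries}\label{sec:prelim}

Let $D$ be a distribution on $\cZ$. For a measure $P$ we write $Pf=\int f\,dP$ and $\|f\|_{\alpha,P}=(P|f|^\alpha)^{1/\alpha}$. Let $Q$ be a family of measurable subsets of $\cZ$ that contains $\emptyset$. We denote by $F(Q)$ the set of functions $f\colon\cZ\to[0,\infty)$ with $\{f>t\}\in Q$ for all $t\ge0$, and by $G(Q)$ the set of those bounded by $1$. A class of losses is contained in $F(Q)$ when $Q$ contains its level sets. If $f\in F(Q)$ and $\varphi$ is continuous and non-decreasing with $\varphi(0)=0$, then $\varphi\circ f\in F(Q)$.

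The \emph{traces} of $Q$ on a set $Y$ are the sets $A\cap Y$, $A\in Q$. We call $Q$ a \emph{$d$-family} if it has at most $(ej/d)^d$ traces on every set of $j\ge d$ points. By Sauer's lemma, VC-dimension at most $d$ suffices. Conversely, a $d$-family has VC-dimension less than $4d$, since $(4e)^d<2^{4d}$. We assume the usual measurability conditions under which the Vapnik--Chervonenkis theorem applies to $Q$.

A \emph{weighted sample of size $m$} is a probability measure $\mu=\sum_{i=1}^mw_i\delta_{z_i}$. If $D$ has finite support, the points $z_i$ must belong to it. We let $\Delta^-_\alpha(\mu)$ and $\Delta^+_\alpha(\mu)$ be the least constants such that
\[
Df-\mu f\le\Delta^-_\alpha(\mu)\,\|f\|_{\alpha,D},
\qquad
\mu f-Df\le\Delta^+_\alpha(\mu)\,\|f\|_{\alpha,\mu}
\]
for all $f\in F(Q)$ with $\|f\|_{\alpha,D}<\infty$.

The letters $c$ and $C$ denote positive universal constants that may change from line to line. Throughout, $d\ge2$ is an integer and $m\ge C_0d$, where $C_0$ is a sufficiently large universal constant. Set
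\[
\kappa=\frac dm\log\frac md,\qquad \rho=m^{-1/d},\qquad
\Phi_m(u)=\Big(\frac1m\int_0^u\log_+\frac1{mv^d}\,dv\Big)^{1/2}.
\]
Then $\Phi_m(u)^2=\frac dm\,u\log\frac{e\rho}u$ for $u\le\rho$, and $\Phi_m$ is constant beyond $\rho$. The function $\Phi_m^2$ is concave, non-decreasing and zero at $0$. Since $\frac23\sqrt{d/m}\le\rho\le1$, we have
\begin{equation}\label{eq:logs}
\frac13\log\frac md\le\log\frac\rho\kappa\le\log\frac md-1 .
\end{equation}
These facts and the definition of $\Phi_m$ give
\begin{equation}\label{eq:phi}
\Phi_m(\kappa)\ge\frac\kappa2,\qquad
\Phi_m(u)\le\sqrt{\kappa u}\ \ (u\ge\kappa),\qquad
\Phi_n\le\sqrt{m/n}\,\Phi_m\ \ (n\ge m).
\end{equation}

We use the Chernoff bound $\Pr[N\ge a]\le(e\E[N]/a)^a$ for a binomial variable $N$, and the following four results.
\begin{itemize}
\item[(R1)] \citep{KY} Let $N$ be binomial with success probability at most $1/2$ and mean $k$, and let $3\le r\le k/4$. Each of the events $N\ge k+\sqrt{kr}$ and $N\le k-\sqrt{kr}$ has probability at least $e^{-9r}$.
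\item[(R2)] \citep{BEHW} Consider a family of events of VC-dimension at most $V$, and $\e\le1/2$. With probability at least $3/4$, an i.i.d.\ sample of size at least $C(V/\e)\log(1/\e)$ meets every event of the family that has probability at least $\e$.
\item[(R3)] \citep{HLW} In a family $\cA$ of subsets of a finite set with VC-dimension at most $V$, at most $V|\cA|$ unordered pairs differ in exactly one point.
\item[(R4)] \citep{LM} Let $v_1,v_2,\ldots\in\mathbb R^n$ and $c_1,c_2,\ldots\ge0$ satisfy $\sum_je^{-c_j^2/16}\le n/16$. Some $x\in[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$ and satisfies $|\langle x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$.
\end{itemize}
The published form of (R4) has finitely many vectors and coordinates arbitrarily close to $\pm1$. The form above follows by compactness.

\section{Relative deviations of weighted samples}\label{sec:rel}

This section shows that $\Phi_m(u)$ is the optimal error for functions of $G(Q)$ with second moment at most $u$, where $\kappa\le u\le\rho$.

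\subsection{Lower bound}

We first need a counterpart, for arbitrary weights, of the binomial inequalities of \citet{GM}.

\begin{lemma}\label{lem:bern}
Let $\xi_1,\ldots,\xi_n$ be independent Bernoulli variables with mean $p\in(0,1/2]$. Let $b\ge0$, and let $a_1,\ldots,a_n\le b$ be real numbers. Then $\Pr[\sum_ia_i(\xi_i-p)\ge-b]\ge1/128$.
\end{lemma}
\begin{proof}
Let $q=\lceil1/p\rceil$. By appending zero coefficients, we may assume that the $q$ smallest coefficients are non-positive. Let $-a$ be the largest of them. With probability $(1-p)^q\ge1/8$, the corresponding $\xi_i$ all vanish, and these terms then contribute at least $pqa\ge a$.

The sum $Y$ of the other terms is independent of this event, and its coefficients are at most $a+b$ in absolute value. It suffices to show that $\Pr[Y\ge-a-b]\ge1/16$. Let $\sigma^2=\E[Y^2]$. If $\sigma\le a+b$, this follows from Cantelli's inequality. Otherwise $\E[Y^4]\le3\sigma^4+(a+b)^2\sigma^2\le4\sigma^4$, so $\E|Y|\ge\sigma/2$ by H\"older's inequality. As $Y$ is centered, $\E[Y_+]\ge\sigma/4$, and the Cauchy--Schwarz inequality gives $\Pr[Y>0]\ge1/16$.
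\end{proof}

A \emph{$p$-random set} contains each point independently with probability $p$.

\begin{lemma}\label{lem:growth}
Let $|\cZ|\le p^{-d}$ and $M\le(e^4p)^{-d}$. Let $Q$ consist of $M$ independent $p$-random sets, the singletons, $\emptyset$ and $\cZ$. Then $Q$ is a $d$-family with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $Y$ have $j\ge d$ points and put $B=(ej/d)^d$. If $j\le3d$, then $2^j\le B$, so assume $j>3d$. The number of subsets of $Y$ with at most $d$ points is then at most $2\binom jd\le2B/\sqrt{2\pi d}\le3B/5$, and $B\ge15$. It therefore suffices that fewer than $B/3$ of the random sets contain more than $d$ points of $Y$.

Put $y=pj/d$. If $y\ge1$, then $M<B/3$. If $y<1$, the number of such sets is binomial with mean at most $M\binom j{d+1}p^{d+1}\le e^{-8}By$. Since $B/3\ge j^2/2\ge dj$, it reaches $B/3$ with probability at most
\[
(e^{-4}y)^{B/3}\le e^{-2j^2}y^{dj}.
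\]
There are at most $p^{-dj}$ choices of $Y$, so the failure probability for size $j$ is at most $e^{-2j^2}(j/d)^{dj}\le e^{-j^2}$. The sum over $j>3d$ is less than $1/4$.
\end{proof}

A union bound cannot directly handle the continuum of possible weights. We instead exchange the roles of the two objects: the random sets serve as an $\e$-net for the weighted samples.

\begin{theorem}\label{th:lower}
Let $\kappa\le u\le\rho$ and let $D$ be uniform on a set $\cZ$ of $2m$ points. There is a $d$-family $Q$ such that, for every weighted sample $\mu$ of size $m$, some $A,B\in Q$ with $D(A),D(B)\le u$ satisfy
\[
D(A)-\mu(A)\ge c\,\Phi_m(u)
\qquad\text{and}\qquad
\mu(B)-D(B)\ge c\,\Phi_m(u).
\]
\end{theorem}
\begin{proof}
Let $c_1\le e^{-5}$ be a universal constant fixed below, and set
\[
n=2m,\quad p=c_1u,\quad k=pm,\quad \ell=d\log\frac{e\rho}u,\quad
r=3+\frac{c_1\ell}8,\quad t=\frac{\sqrt{kr}}{2n}.
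\]
By \eqref{eq:logs}, $\ell\le\kappa m\le um$. Also $k\ge c_1\log(m/d)\ge24$ when $C_0$ is large in terms of $c_1$. Hence $3\le r\le k/4$ and $t\ge1/n$. Since $\Phi_m(u)^2=u\ell/m$, we also have $t\ge c_1\Phi_m(u)/12$.

Fix $\mu$ and view $y=D-\mu$ as a vector of $\mathbb R^n$. Its coordinates sum to zero and are at most $1/n\le t$. Choose a set $T$ of $m$ points with $\mu(T)=0$. For a $p$-random set $A$ with indicator vector $\xi$,
\[
y(A)=\frac{|A\cap T|-k}n+\sum_{i\notin T}y_i(\xi_i-p),
\]
and the two terms are independent. By (R1), the first is at least $2t$ with probability at least $e^{-9r}$. By Lemma~\ref{lem:bern}, the second is at least $-t$ with probability at least $1/128$. Thus $\Pr[y(A)\ge t]\ge2e^{-11r}$. Moreover $\Pr[D(A)>u]\le(ec_1)^{un}\le e^{-11r}$. The event
\[
E_y=\{A\subseteq\cZ\colon D(A)\le u,\ y(A)\ge t\}
\]
therefore has probability at least $e^{-11r}$. If all coordinates of $-y$ are at most $t$, the same argument with the lower tail in (R1) gives this bound for $E_{-y}$. Otherwise, $E_{-y}$ contains a singleton.

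The events $E_y$, $y\in\mathbb R^n$, are intersections of half-spaces with a fixed subset of $\{0,1\}^n$, so their VC-dimension is at most $n+1$. By (R2), with probability at least $3/4$, $M$ independent $p$-random sets meet all those of probability at least $e^{-11r}$, provided $M\ge Cme^{12r}$. We have $e^{12r}\le e^{36}e^\ell$, whereas
\[
(e^4p)^{-d}=(e^5c_1)^{-d}\,me^\ell\ge(e^5c_1)^{-2}\,me^\ell .
\]
Thus $M=\lfloor(e^4p)^{-d}\rfloor$ is large enough once $c_1$ is small enough. Since $n\le p^{-d}$, Lemma~\ref{lem:growth} also applies. With probability at least $1/2$, the family of that lemma has both required properties.
\end{proof}

Dropping the requirement that the weights sum to one does not help. By comparison with the normalized sample, the first inequality persists if their sum is smaller, and the second if it is larger.

\subsection{Upper bound}

In the next three lemmas, $Q$ is a $d$-family and $\mu$ is a probability measure supported on exactly $n\ge128$ points, to which we restrict all sets and functions. Put
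\[
V=4d,\qquad u_j=4^{-j}n^{-1/d}\quad(j\ge0).
\]
A \emph{$J$-chain} is a sequence $A_0\supseteq\cdots\supseteq A_J$ of members of $Q$ with $\mu(A_j)\le u_j$.

A random set of \emph{intensity} $\lambda$ contains each point $z$ independently with probability $1-e^{-\lambda(z)}$. We write $\tr(\cA,\lambda)$ for the expected number of traces of a family $\cA$ on such a set. Lemma~\ref{lem:traces} in the appendix gives four properties of this quantity.

Packing each member of a chain separately would give an exponent of order $dJ^2$. Nesting reduces it to $dJ$.

\begin{lemma}\label{lem:chains}
Let $b_0,\ldots,b_J\ge1$. Let $\cC$ be a set of $J$-chains, any two of which satisfy
\[
\sum_{j=0}^Jb_j\,\frac{\mu(A_j\triangle A'_j)}{u_j}\ge4(J+1).
\]
Then $|\cC|\le2n\prod_{j=0}^J(8eb_j)^V$.
\end{lemma}
\begin{proof}
View a chain as a subset of $J+1$ disjoint copies of the support of $\mu$. Then $\cC$ has VC-dimension at most $V(J+1)$. Give copy $j$ the intensity $\lambda_j=Vb_j\mu/u_j$. Let $N_j$ be the expected number of traces of $\cC$ on copies $0,\ldots,j$ under the intensities $\lambda_0,\ldots,\lambda_{j-1},2\lambda_j$. Parts (ii) and (iv) of Lemma~\ref{lem:traces} give
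\[
|\cC|\le2N_J,\qquad N_0\le(8e^2b_0/u_0)^d\le n(8eb_0)^V.
\]
It remains to prove $N_j\le(8eb_j)^VN_{j-1}$ for $j\ge1$.

Condition on random sets of intensities $\lambda_0,\ldots,\lambda_{j-1}$ in the first $j$ copies, and fix a trace of $\cC$ on them. As the chain ranges over those with this trace, let $\cA$ be the family of the sets $A_{j-1}$ and $\cB$ that of the sets $A_j$. Put $\lambda'=V\mu/u_{j-1}$, so that $2\lambda_j=8b_j\lambda'$. Parts (i) and (iii) of Lemma~\ref{lem:traces} give
\[
\tr(\cB,2\lambda_j)\le(8b_j)^V\,\tr(\cB,\lambda')\le(8eb_j)^V\,\tr(\cA,\lambda').
\]
Now sum over the traces and take expectations. The left-hand side becomes $N_j$. The terms $\tr(\cA,\lambda')$ add up to the expected number of traces on the first $j$ copies after an independent set of intensity $\lambda'$ is added to copy $j-1$. Since $\lambda_{j-1}+\lambda'\le2\lambda_{j-1}$, that number is at most $N_{j-1}$.
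\end{proof}

Define the following subsets of $L_2(\mu)$:
\[
W_*=\Big\{\frac{1_A}{\sqrt{u_0}}\colon A\in Q\Big\},\qquad
W_J=\Big\{\sum_{j=0}^Ja_j\frac{1_{A_j}}{\sqrt{u_j}}\colon\|a\|_2\le1,\ (A_j)\text{ a $J$-chain}\Big\}.
\]
Put $d_W=d$ for $W=W_*$ and $d_W=d(J+1)$ for $W=W_J$. Covers of a set are taken inside that set.

\begin{lemma}\label{lem:cover}
The elements of $W_J$ have norm at most $\sqrt3$, and $W_*$ has a $64$-cover of size at most $n/128$. For $0<\eta\le1$, each $W\in\{W_*,W_0,W_1,\ldots\}$ has an $\eta$-cover of size at most $n(2/\eta)^{Cd_W}$.
\end{lemma}
\begin{proof}
If $\eta^2u_0>1$, one element is an $\eta$-cover of $W_*$. Otherwise, apply parts (ii) and (iv) of Lemma~\ref{lem:traces} with $\lambda=4V\mu/(\eta^2u_0)$. They show that an $\eta$-separated subset of $W_*$ has at most $2n(16e^2/\eta^2)^d$ elements. Both claims about $W_*$ follow.

Along a chain, $\mu(A_i\cap A_j)/\sqrt{u_iu_j}\le2^{-|i-j|}$, so the sum defining $W_J$ has norm at most $\sqrt3\|a\|_2$ for every vector $a$. At a cost of $\eta/2$, we may thus restrict $a$ to an $\eta/4$-cover of the unit ball, of size at most $(9/\eta)^{J+1}$.

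Fix such an $a$. Let $\delta=\eta^4/512$ and $b_j=1+4(J+1)a_j^2/\delta$, and take a maximal set $\cC$ as in Lemma~\ref{lem:chains}. The mean of the $b_j$ is at most $1+4/\delta$, so
\[
|\cC|\le2n\big(8e(1+4/\delta)\big)^{V(J+1)}.
\]
By maximality, every chain $(A_j)$ has a partner $(A'_j)\in\cC$ with $\sum_ja_j^2\delta_j\le\delta$, where $\delta_j=\mu(A_j\triangle A'_j)/u_j\le2$. The functions $\psi_j=(1_{A_j}-1_{A'_j})/\sqrt{u_j}$ satisfy $|\mu(\psi_i\psi_j)|\le2^{i-j}\delta_j$ for $i\le j$. Hence
\[
\Big\|\sum_ja_j\psi_j\Big\|_{2,\mu}^2
\le2\sum_{i\le j}2^{i-j}|a_i||a_j|\delta_j
\le4\Big(\sum_ja_j^2\delta_j^2\Big)^{1/2}\le4\sqrt{2\delta}=\frac{\eta^2}4 .
\]
Multiplying the two cardinalities gives the claim for $W_J$.
\end{proof}

\begin{lemma}\label{lem:step}
There is a probability measure $\mu'$, supported on at most $7n/8$ of the points of $\mu$, such that $|\mu'g-\mu g|\le C\,\Phi_n(\mu g^2)$ for all $g\in G(Q)$.
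\end{lemma}
\begin{proof}
Let $I$ index the points $z_i$ of weight $w_i\le2/n$, so that $|I|\ge n/2$. To a function $\psi$ we associate the vector $v_\psi=(w_i\psi(z_i))_{i\in I}$, whose norm is at most $\sqrt{2/n}\,\|\psi\|_{2,\mu}$.

For each $W$ and each $l\ge0$, take a $2^{-l}$-cover from Lemma~\ref{lem:cover} and call it level $l$. Level $-1$ is the $64$-cover for $W_*$, and $\{0\}$ for $W_J$. The \emph{link} of an element of level $l\ge0$ is its difference with a nearest element of level $l-1$. Its norm is at most $64\cdot2^{-l}$.

We apply (R4) in $\mathbb R^I$ to the vectors $v_\psi$ of two kinds of functions. The constant $1$ and the elements of level $-1$ of $W_*$ receive the threshold $0$. They contribute at most $n/64$ to the sum in (R4). Each link of level $l$ of $W$ receives the threshold $C_1\sqrt{d_W(l+1)}$. For a large universal $C_1$, the links contribute at most
\[
n\sum_W\sum_{l\ge0}\big(2^Ce^{-C_1^2/16}\big)^{d_W(l+1)}\le\frac n{64}.
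\]
The total is at most $|I|/16$, as required. Let $x$ be the resulting vector and put $X(\psi)=\langle x,v_\psi\rangle$. Summing along links gives
\begin{equation}\label{eq:X}
|X(\psi)|\le C\sqrt{d_W/n}\qquad\text{for all $W$ and all }\psi\in W.
\end{equation}
After changing the sign of $x$ if needed, at least $n/8$ of its coordinates equal $-1$. Define $\mu'$ by replacing $w_i$ with $w_i(1+x_i)$ for $i\in I$. It has total mass $1+X(1)=1$ and at most $7n/8$ points.

Let $g\in G(Q)$ and $A(t)=\{g>t\}$. Then $\mu'g-\mu g=\int_0^1X(1_{A(t)})\,dt$. By \eqref{eq:X}, the integrand is at most $C\sqrt{du_0/n}$ in absolute value. This settles the case $\mu g^2>u_0$, and the case $\mu g^2=0$ is trivial.

Assume then that $u_{J+1}<\mu g^2\le u_J$. By Markov's inequality, $\mu(A(t))>u_0$ forces $t\le2^{-J}$, so these values of $t$ contribute at most $C\sqrt{du_J/n}$. Split the rest of $[0,1]$ into the intervals
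\[
I_j=\{t\colon u_{j+1}<\mu(A(t))\le u_j\}\quad(0\le j<J),\qquad I_J=\{t\colon\mu(A(t))\le u_J\},
\]
and let $s_j$ be the length of $I_j$. From $\mu g^2=\int_0^12t\,\mu(A(t))\,dt\ge\sum_{j<J}s_j^2u_{j+1}$ and $s_J\le1$, we get $\sum_{j\le J}s_j^2u_j\le5u_J$.

Choose $t_j\in I_j$ maximizing $|X(1_{A(t)})|$, and put $t_j=t_{j+1}$ if $I_j$ is empty (note that $1\in I_J$). The sets $A(t_j)$ form a $J$-chain. Applying \eqref{eq:X} to this chain, with $a_j=\pm s_j\sqrt{u_j/(5u_J)}$ and suitable signs, bounds the contribution of the intervals by
\[
\sum_{j=0}^Js_j\,|X(1_{A(t_j)})|\le C\sqrt{\frac{d(J+1)u_J}n}.
\]
The result follows, since $\Phi_n(\mu g^2)^2\ge d(J+1)u_J/(4n)$.
\end{proof}

\begin{theorem}\label{th:upper}
For every $d$-family $Q$ and every distribution $D$, there is a weighted sample $\mu$ of size $m$ such that, for all $g\in G(Q)$ and $u\ge\kappa$,
\[
\min\{Dg^2,\mu g^2\}\le u\quad\Longrightarrow\quad|Dg-\mu g|\le C\,\Phi_m(u).
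\]
\end{theorem}
\begin{proof}
By the Vapnik--Chervonenkis theorem, some empirical measure $\mu_0$ is within $\kappa$ of $D$ on every set of $Q$, and hence on every $g\in G(Q)$. As long as $\mu_i$ has $n_i>m$ points, let $\mu_{i+1}$ be the measure given by Lemma~\ref{lem:step}. Let $\mu$ be the last measure obtained. The numbers $\e_i=\sqrt{m/n_i}$ have sum at most $16$, because $n_{i+1}\le7n_i/8$.

Fix $g\in G(Q)$ and put $a_i=\max\{\kappa,\mu_ig^2\}$. Since $g^2\in G(Q)$ and $g^4\le g^2$, Lemma~\ref{lem:step} and \eqref{eq:phi} give $|a_{i+1}-a_i|\le C\e_i\sqrt{\kappa a_i}$. Therefore
\[
|\sqrt{a_{i+1}}-\sqrt{a_i}|\le C\e_i\sqrt\kappa .
\]
As $a_i\ge\kappa$, all the $a_i$ are within a universal factor of one another, and of $\max\{\kappa,Dg^2\}$. Under the hypothesis they are thus all at most $Cu$. By \eqref{eq:phi} and the concavity of $\Phi_m^2$,
\[
|Dg-\mu g|\le\kappa+C\sum_i\e_i\Phi_m(Cu)\le C\,\Phi_m(u).\qedhere
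\]
\end{proof}

\section{Optimal rates for unbounded losses}\label{sec:unb}

Our lower bounds use indicator functions. Let $A\in Q$ with $D(A)\le u$, and let $0<t\le u$. Since $s\mapsto s/(s+u)^{1/\alpha}$ is increasing,
\begin{equation}\label{eq:transfer}
D(A)-\mu(A)\ge t\ \Rightarrow\ \Delta^-_\alpha(\mu)\ge\frac t{u^{1/\alpha}},
\qquad
\mu(A)-D(A)\ge t\ \Rightarrow\ \Delta^+_\alpha(\mu)\ge\frac t{2u^{1/\alpha}}.
\end{equation}
For the upper bounds, let $(P,P')$ stand for either $(D,\mu)$ or $(\mu,D)$. By homogeneity, it suffices to bound $Pf-P'f$ for $f\in F(Q)$ with $Pf^\alpha\le1$. For such an $f$ and any $t>0$,
\begin{equation}\label{eq:trunc}
Pf-P'f\le(P-P')\min\{f,t\}+t^{1-\alpha}.
\end{equation}

\subsection{Moments of order $1<\alpha\le2$}

\begin{theorem}\label{th:small}
Let $1<\alpha\le2$. For some $d$-family and some distribution, every weighted sample of size $m$ satisfies $\min\{\Delta^-_\alpha,\Delta^+_\alpha\}\ge c\,\mathcal E_\alpha(m,d)$. For every $d$-family and every distribution, the sample of Theorem~\ref{th:upper} satisfies $\max\{\Delta^-_\alpha,\Delta^+_\alpha\}\le C\,\mathcal E_\alpha(m,d)$.
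\end{theorem}
\begin{proof}
Here $\mathcal E_\alpha(m,d)=\kappa^{1-1/\alpha}$. The lower bound follows from Theorem~\ref{th:lower} with $u=\kappa$, together with \eqref{eq:phi} and \eqref{eq:transfer}.

For the upper bound, take $t=\kappa^{-1/\alpha}$ and $g=\min\{f/t,1\}$. Then $Pg^2\le Pg^\alpha\le\kappa$, so $Pg-P'g\le C\kappa$. By \eqref{eq:trunc}, $Pf-P'f\le Ct\kappa+t^{1-\alpha}=(C+1)\kappa^{1-1/\alpha}$.
\end{proof}

For fixed $\alpha<2$, an i.i.d.\ sample already has this order. Indeed, by the binary relative deviation bounds of \citet{CGM}, its empirical measure satisfies $P(A)-P'(A)\le C\sqrt{\kappa P(A)}$, for all $A\in Q$ and both choices of $(P,P')$, with probability at least $1/2$. Since $P(f>s)\le s^{-\alpha}$, the right-hand side of \eqref{eq:trunc} is then at most $C\sqrt\kappa\,t^{1-\alpha/2}/(2-\alpha)+t^{1-\alpha}$. At $t=\kappa^{-1/\alpha}$, this is at most $C\kappa^{1-1/\alpha}/(2-\alpha)$.

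\subsection{Moments of order $\alpha>2$}

\begin{theorem}\label{th:large}
Both statements of Theorem~\ref{th:small} also hold for every $\alpha>2$, with universal constants.
\end{theorem}
\begin{proof}
Let $\beta=1/2-1/\alpha$ and $\ell=\min\{1/\beta,\log(m/d)\}\ge1$, so that $\mathcal E_\alpha(m,d)=\rho^\beta\sqrt{d\ell/m}$.

For the lower bound, take $u=\rho e^{-\ell/3}$, which lies in $[\kappa,\rho]$ by \eqref{eq:logs}. Then $\Phi_m(u)\le u$ and
\[
\frac{\Phi_m(u)}{u^{1/\alpha}}=u^\beta\sqrt{\frac dm\Big(1+\frac\ell3\Big)}\ge e^{-1/3}\rho^\beta\sqrt{\frac{d\ell}{3m}} .
\]
Theorem~\ref{th:lower} and \eqref{eq:transfer} give the claim.

For the upper bound, let $v_i=\max\{\kappa,\rho e^{1-2^i}\}$ and $t_i=v_i^{-1/\alpha}$ for $0\le i\le I$, where $I\ge1$ is the first index with $v_I=\kappa$. By \eqref{eq:logs}, $\frac13\log\frac md\le2^I\le2\log\frac md$. Write $\min\{f,t_I\}=\sum_{i=0}^If_i$, with
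\[
f_0=\min\{f,t_0\},\qquad f_i=\min\{f,t_i\}-\min\{f,t_{i-1}\}.
\]
Each $f_i/t_i$ belongs to $G(Q)$. Theorem~\ref{th:upper} first gives $(P-P')f_0\le Ct_0\Phi_m(1)=C\rho^\beta\sqrt{d/m}$.

For $i\ge1$ we have $f_i\le f1_{f>t_{i-1}}$, so $P(f_i/t_i)^2$ is at most $u=t_{i-1}^{2-\alpha}/t_i^2$, and $u\ge v_i$. By concavity, $\Phi_m(u)^2\le(u/v_i)\Phi_m(v_i)^2\le2^iud/m$. Hence
\[
(P-P')f_i\le Ct_i\Phi_m(u)\le C\,v_{i-1}^\beta\sqrt{2^id/m}.
\]
The remaining term $t_I^{1-\alpha}=\kappa^\beta\sqrt\kappa$ of \eqref{eq:trunc} obeys this same bound with $i=I$. Altogether,
\[
Pf-P'f\le C\rho^\beta\sqrt{\frac dm}\,\Big(1+\sum_{i=1}^I2^{i/2}e^{-\beta2^{i-1}}\Big).
\]
The sum is at most $C\min\{\beta^{-1/2},2^{I/2}\}\le C\sqrt\ell$.
\end{proof}

For $\alpha\le2$, replacing $d$ by $4d$ changes \eqref{eq:rate} by a constant factor, so the same rate holds in terms of the VC-dimension when the latter is at least $8$. For $\alpha>2$, the parameter $d$ enters the exponent. A classical finite geometry shows that this exponent is also exact for VC-dimension $d$.

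\begin{proposition}\label{prop:planes}
For some family of VC-dimension at most $d$ and some distribution, every weighted sample of size $m$ satisfies $\max\{\Delta^-_\alpha,\Delta^+_\alpha\}\ge c\,m^{-1/2-\beta/d}$ for all $\alpha>2$.
\end{proposition}
\begin{proof}
Let $q$ be a power of two with $(2m)^{1/d}\le q\le3m^{1/d}$. Let $D$ be uniform on $\mathbb F_q^d$, and let $Q$ consist of $\emptyset$ and the affine hyperplanes. A shattered set is affinely independent and lies in a hyperplane, so it has at most $d$ points.

The vector $y=D-\mu$ has sum zero and $\|y\|_2^2\ge1/m-q^{-d}\ge1/(2m)$. For $(a,b)$ uniform in $\mathbb F_q^{d+1}$, the points belong to $A=\{z\colon a\cdot z=b\}$ pairwise independently, each with probability $1/q$. Thus
\[
\E[y(A)^2]=\frac1q\Big(1-\frac1q\Big)\|y\|_2^2\ge\frac1{4qm}.
\]
Since $y(A)=0$ when $a=0$, some hyperplane has $|y(A)|\ge1/(2\sqrt{qm})$. We conclude by \eqref{eq:transfer} with $u=1/q$.
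\end{proof}

\subsection{A dichotomy for individual families}

The \emph{star number} $\mathfrak s$ of $Q$ is the supremum of the integers $n$ for which there are points $z_1,\ldots,z_n$ and sets $A_1,\ldots,A_n\in Q$ with $z_i\in A_j$ exactly when $i=j$. This is the parameter of \citet{HY} with its center fixed at $\emptyset$. For instance, $\mathfrak s\le2$ for the level sets of convex losses of one real variable, and $\mathfrak s=\infty$ for half-planes. The VC-dimension is at most $\mathfrak s$, so a family with finite star number is a $d$-family for some $d$.

Let $\Delta^\circ_\alpha(\mu)$ be the least constant such that $|Df-\mu f|\le\Delta^\circ_\alpha(\mu)\|f\|_{\alpha,D}$ for all $f\in F(Q)$ of finite norm. It corresponds to \eqref{eq:cgm} with the true moment in both inequalities.

\begin{theorem}\label{th:star}
Let $\alpha>1$.
\begin{itemize}
\item[(a)] Suppose $\mathfrak s=\infty$. For every $m$, there is a finitely supported $D$ for which all weighted samples of size $m$ satisfy $\min\{\Delta^-_\alpha,\Delta^+_\alpha\}\ge\frac12m^{-(1-1/\alpha)}$. Moreover, $\sup_D\inf_\mu\Delta^\circ_\alpha(\mu)=\infty$ for every $m$.
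\item[(b)] Suppose $Q$ is a $d$-family with $\mathfrak s<\infty$, and that $Q$ is countable or $D$ has finite support. There is a constant $K$, depending only on $\alpha$, $d$ and $\mathfrak s$, such that for $m\ge K$ some weighted sample of size $m$ satisfies
\[
\max\{\Delta^-_\alpha,\Delta^+_\alpha,\Delta^\circ_\alpha\}\le K\,m^{-1/2-1/(2d)}.
\]
\end{itemize}
\end{theorem}
\begin{proof}
(a) Let $D$ be uniform on $n\ge2m$ points as in the definition of $\mathfrak s$. For any sample, some $A_i$ has $\mu(A_i)=0$ and some $A_j$ has $\mu(A_j)\ge1/m$, while both have probability $1/n$ under $D$. Taking $n=2m$ gives the first claim. The second follows from $\Delta^\circ_\alpha(\mu)\ge n^{1/\alpha}/(2m)$ by letting $n$ grow.

(b) We let $K$ change from line to line, and may assume that $Q$ is countable. Put $U_0=\cZ$. For $k\ge1$, let $U_k$ be the union of the sets $A\in Q$ with $D(A)\le2^{-k}$. In a minimal subfamily covering a given finite union, each set has a point that belongs to no other, so the subfamily has at most $\mathfrak s$ members. Hence $D(U_k)\le\mathfrak s2^{-k}$ for $k\ge1$. The sets $S_k=U_k\setminus U_{k+1}$ therefore partition $\cZ$ up to a null set. A set $A\in Q$ that meets $S_k$ has $D(A)>2^{-k-1}$.

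Set
\[
\gamma=\frac12+\frac1{2d},\qquad\theta=\frac12+\frac1{2\alpha},\qquad\eta=\frac{1-\theta}\gamma,\qquad m_k=(1-2^{-\eta})2^{-\eta k}m,
\]
so that $\sum_km_k=m$. If $\lfloor m_k\rfloor\ge C_0d$ and $D(S_k)>0$, apply Theorem~\ref{th:upper} on $S_k$ to the conditional distribution, with size $\lfloor m_k\rfloor$, and let $\nu_k$ be the resulting sample multiplied by $D(S_k)$. Otherwise let $\nu_k=0$. Since $\Phi_n(1)=\sqrt d\,n^{-\gamma}$, in both cases every $A\in Q\cup\{\cZ\}$ satisfies
\[
|\nu_k(A)-D(A\cap S_k)|\le K2^{-k}m_k^{-\gamma}\le K2^{-\theta k}m^{-\gamma}.
\]
The left-hand side vanishes unless $2^{-k}<2D(A)$. Thus $\nu=\sum_k\nu_k$ satisfies
\begin{equation}\label{eq:theta}
|\nu(A)-D(A)|\le Km^{-\gamma}D(A)^\theta .
\end{equation}
In particular, $|\nu(\cZ)-1|\le Km^{-\gamma}\le1/2$ for large $m$. The sample $\mu=\nu/\nu(\cZ)$ then satisfies \eqref{eq:theta} with $4K$ in place of $K$.

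If $\|f\|_{\alpha,D}\le1$, integrating over the level sets of $f$ gives
\[
|Df-\mu f|\le Km^{-\gamma}\int_0^\infty\min\{1,t^{-\alpha\theta}\}\,dt,
\]
and the integral is finite because $\alpha\theta>1$. This bounds $\Delta^\circ_\alpha$ and $\Delta^-_\alpha$. We also have $\mu(A)-D(A)\le Km^{-\gamma}\mu(A)^\theta$, since only sets with $D(A)\le\mu(A)$ matter. The same integration then bounds $\Delta^+_\alpha$.
\end{proof}

The exponent in (b) is optimal. Consider $\emptyset$ and the complements of the hyperplanes of Proposition~\ref{prop:planes}. The points of a star are affinely independent, so $\mathfrak s\le d+1$. There are at most $1+\sum_{i\le d}\binom ji$ traces on $j$ points, so this is a $d$-family by the first paragraph of the proof of Lemma~\ref{lem:growth}. Every sample errs on one of its members by at least $1/(2\sqrt{qm})\ge c\,m^{-1/2-1/(2d)}$.

\subsection{Finite pseudo-dimension}

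The final corollary of \citet{CGM} asserts \eqref{eq:cgm} for $\alpha>2$, with $\e$ of order $\sqrt{(d/m)\log(m/d)}$, where $d$ is the pseudo-dimension of the losses. The pseudo-dimension, however, does not control the family of all level sets, and the assertion fails even for chosen samples.

\begin{proposition}
Let $D$ be uniform on $[0,1]$. There is a countable class of $[0,1]$-valued functions, of pseudo-dimension one, such that for every weighted sample $\mu$ of any size, some $f$ in the class satisfies $Df-\mu f\ge\frac14\|f\|_{\alpha,D}>0$ for all $\alpha>1$.
\end{proposition}
\begin{proof}
Let $A_1,A_2,\ldots$ list the finite unions of intervals with rational endpoints, and put $f_k=2^{-k}(1+1_{A_k})$. Since $f_{k+1}\le2^{-k}\le f_k$, the subgraphs are nested and the pseudo-dimension is one. Given $\mu$, choose $k$ with $\mu(A_k)=0$ and $D(A_k)\ge1/2$. Then $Df_k-\mu f_k\ge2^{-k-1}$, while $\|f_k\|_{\alpha,D}\le2^{-k+1}$.
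\end{proof}

\section{Conclusion}

We determined the best relative deviation that any weighted sample can achieve for unbounded losses under Sauer's growth condition. In the worst case, choosing the sample changes the power of $m$ only when $\alpha>2$. For a given family of level sets, the star number decides whether weighting can remove the effect of heavy tails on that power. Two questions remain open: whether equal weights suffice in Theorem~\ref{th:upper}, and whether the dependence of \eqref{eq:rate} on $d$ and $\alpha$, beyond the power of $m$, is attained for $\alpha>2$ by families of VC-dimension exactly $d$.

\appendix
\section{A lemma used in Section~\ref{sec:rel}}

Part (ii) below is Chazelle's packing argument, written for independent sampling.

\begin{lemma}\label{lem:traces}
Let $\cA$ be a non-empty family of subsets of a finite set, with VC-dimension at most $V$, where $V\ge1$. Let $\lambda$ be a measure on that set with total mass $\Lambda$.
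\begin{itemize}
\item[(i)] $\tr(\cA,a\lambda)\le a^V\,\tr(\cA,\lambda)$ for all $a\ge1$.
\item[(ii)] If $\lambda(A\triangle A')\ge4V$ for all distinct $A,A'\in\cA$, then $|\cA|\le2\,\tr(\cA,\lambda)$.
\item[(iii)] If $\lambda(A)\le V$ for all $A\in\cA$, and every member of $\cB$ is contained in a member of $\cA$, then $\tr(\cB,\lambda)\le e^V\,\tr(\cA,\lambda)$.
\item[(iv)] If $\cA$ is contained in a $d$-family and $\Lambda\ge2d$, then $\tr(\cA,\lambda)\le(e^2\Lambda/d)^d$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $R$ denote the random set and $N(R)$ the number of traces of $\cA$ on it. The first two parts use the inequality $xe^{-x}\le1-e^{-x}$.

(i) At intensity $a\lambda$,
\begin{align*}
a\frac{\partial}{\partial a}\tr(\cA,a\lambda)
&=\sum_za\lambda(z)e^{-a\lambda(z)}\E\big[N(R\cup\{z\})-N(R\setminus\{z\})\big]\\
&\le\E\sum_{z\in R}\big(N(R)-N(R\setminus\{z\})\big).
\end{align*}
The last sum counts the pairs of traces that differ in one point. By (R3), its expectation is at most $V\,\tr(\cA,a\lambda)$. Integrating in $a$ gives the claim.

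(ii) A \emph{cell} of $R$ is the set of all members of $\cA$ with a given trace on $R$. For a cell $\Gamma$, let $\Gamma_z$ be the smaller of the number of its members that contain $z$ and the number that do not. Let $h_z$ be the sum of $\Gamma_z$ over the cells of $R\setminus\{z\}$. It is independent of the event $z\in R$.

Consider the pairs of traces on $R$ that differ in one point. The sum $\sum_{z\in R}h_z$ adds, for each such pair, the size of the smaller of its two cells. Applying (R3) to the traces whose cells have at least $i$ members, and summing over $i\ge1$, shows that this sum is at most $V|\cA|$. Hence
\[
V|\cA|\ge\sum_z\big(1-e^{-\lambda(z)}\big)\E[h_z]
\ge\sum_z\lambda(z)\E[1_{z\notin R}\,h_z]
=\E\sum_{\Gamma\text{ cell of }R}\ \sum_z\lambda(z)\Gamma_z .
\]
At most $|\Gamma|\,\Gamma_z$ pairs of members of $\Gamma$ differ at $z$. The inner sum is therefore at least $4V\binom{|\Gamma|}2/|\Gamma|=2V(|\Gamma|-1)$. This gives $V|\cA|\ge2V\big(|\cA|-\tr(\cA,\lambda)\big)$, which is the claim.

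(iii) Any possible trace $U$ of $\cB$ is contained in some $A_U\in\cA$, and
\[
\Pr[U\text{ is a trace of }\cB]\le\Pr[U\subseteq R]\le e^V\Pr[A_U\cap R=U]\le e^V\Pr[U\text{ is a trace of }\cA].
\]
It remains to sum over $U$.

(iv) Let $x=d/\Lambda\le1/2$. Then $N(R)\le x^{-d}e^{x|R|}$. For $|R|\ge d$ this follows from $ey\le e^y$ with $y=x|R|/d$, and otherwise from $2^{|R|}\le x^{-d}$. Finally, $\E[e^{x|R|}]\le\exp\big(\Lambda(e^x-1)\big)\le e^{2d}$.
\end{proof}

\end{document}
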